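\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ME}{\mathsf{ME}}
\newcommand{\FE}{\mathsf{FE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PU}{\texttt{PrivUnit}}
\newcommand{\SuS}{\texttt{Subset Selection}}

\title{Optimal Privacy Amplification for\\ Compressed Locally Private Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shared randomness compresses an $\eps_0$-locally private report to $O(\eps_0)$ bits. Shuffling turns local privacy into a much stronger central guarantee $(\eps,\delta)$. \citet{Shah} asked what can be achieved when the two are combined. We answer this for $d$-dimensional mean and frequency estimation. We find the optimal error as a function of both privacy levels, the message length, and the amount of shared randomness hidden from the server, up to constants and a factor $\ln(1/\delta)$ in $\eps^2$. The two tools conflict: when the server knows the shared randomness, $b$-bit messages multiply the error due to central privacy by $d/2^b$. The lower bound holds for all encoders, all estimators, and any trusted aggregator in place of the shuffler. When $2^b\le d$, a single-message shuffle protocol attains it. The main new tool is a matrix-weighted fingerprinting argument whose weight is controlled by a log-determinant along the heat flow.
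\end{abstract}

\section{Introduction}
A federated system that estimates statistics from user devices has to keep the data private, the messages short, and the estimates accurate. Two tools are widely studied for this purpose.

The first is compression with shared randomness. \citet{Shah} showed that the local mechanisms \PU{} \citep{BDFKR} and \SuS{} \citep{YB} can be run at privacy level $\eps_0\ge1$ with $O(\eps_0)$ bits per user and almost no loss of accuracy. Each user receives a random list of candidate reports, which the server also knows, and sends an index into that list. The second tool is amplification by shuffling \citep{EFMRTT,BBGN,FMT}. Anonymizing $n$ locally private reports gives central privacy of order $\sqrt{e^{\eps_0}\ln(1/\delta)/n}$. This is a principal reason for using $\eps_0>1$ at all.

\citet[Section~6]{Shah} left open the privacy, accuracy and communication of a scheme that uses both. The direct combinations fail. An index cannot be decoded without knowing whose list it refers to, and a decoded candidate can identify the owner of the list. One might hope to repair this with overlapping lists, better encoders, or an intermediary more powerful than a shuffler. This paper therefore asks: \emph{how much privacy amplification is possible, by any means, when messages are short and the server knows the codebooks?}

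\subsection{Our Contributions}
Suppose that each user sends $b$ bits to an intermediary. Public randomness is unlimited, and each user may also share $s$ bits with the intermediary that are hidden from the server. We show that the interplay of all the constraints is described by one number,
\begin{equation}\label{eq:psi}
\Psi(\eps)=\min\Big\{2^b,\ \varphi(\eps_0),\ \frac{2^{b+s}\,n\eps^2}{d}\Big\},
\qquad \varphi(\eps_0)=e^{\eps_0}(1-e^{-\eps_0})^2 .
\end{equation}
Beyond the usual sampling and central-privacy errors, the optimal squared error is $d/(n\ln(1+\Psi))$ for mean estimation and $d/(n\Psi)$ for frequency estimation. The first two entries of $\Psi$ are the known costs of communication and local privacy. The third is new.

We prove the lower bounds for an arbitrary trusted intermediary and arbitrary, possibly biased, estimators (Theorem~\ref{thm:lower}). The factor $d/2^{b+s}$ survives public interaction (Theorem~\ref{thm:inter}). We then give matching protocols (Theorem~\ref{thm:upper}). For $2^{b+s}\le d$ they only shuffle one report per user, so in this range a trusted curator is essentially no better than a shuffler.

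The answer to the question above follows (Corollary~\ref{cor:law}). At the accuracy of \SuS{}, with $s=0$ and $\varphi(\eps_0)\le2^b\le d$, the best central guarantee is, up to $\sqrt{\ln(1/\delta)}$,
\[
\eps\asymp\sqrt{\frac{\varphi(\eps_0)}{n}}\cdot\sqrt{\frac{d}{2^b}} .
\]
The first factor is the usual amplification bound. Each bit saved below $\log_2 d$ doubles $\eps^2$. For mean estimation to small constant error with $O(d)$ users and $O(1)$ bits, the central parameter cannot go below a constant.

\subsection{Related Work}
In the local model, \citet{CKO} showed that only the more severe of the privacy and communication constraints affects the error. \citet{Shah} and \citet{Isik} sharpened the constants, and \citet{Liu} simulate any mechanism exactly. These compression guarantees use shared randomness. The compressor of \citet{FT} does not, so its output can be shuffled, but it needs $O(\log d)$ additional bits. Our results show that such an overhead is necessary for full amplification even when public randomness is free. The logarithmic communication lower bounds of \citet{AS} and \citet{CKO} are different in kind, since public randomness removes them.

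The closest work is that of \citet{CSOK}. With a trusted server, they reach the central error rate with about $n\eps^2$ bits by subsampling coordinates in secret. Their shuffle protocols lose logarithmic factors. The central guarantee of \citet{Liu} likewise concerns an observer who does not see the shared randomness. We determine how much secrecy such results need. \citet{Asi} bound the number of messages in the shuffle model, rather than their length. We know of no earlier lower bound in which the message length multiplies the cost of central privacy for a trusted aggregator.

Our proofs build on fingerprinting and score attacks \citep{BUV,DSSUV,CWZ}, the van Trees inequality \citep{GL}, and information bounds under communication and local privacy constraints \citep{BHO,DR,YB}. The resampling step in Lemma~\ref{lem:sur} is Maurey's empirical method, used as in the localized width bound of \citet{Bellec}. Differentiating along the heat flow is a standard device \citep{BGL}. Our shuffle protocols combine the Kashin and recursive Hadamard encodings of \citet{CKO} with the amplification theorem of \citet{FMT}. The main novelty lies in the lower bounds.

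\section{Preliminaries}
We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants. Vector norms are Euclidean. Throughout, $d\ge2$, $b\ge1$ and $s\ge0$ are integers, $0<\eps\le1$, $0<\eps_0\le\infty$, and
\[
N=2^{b+s},\qquad \ell=\ln(4/\delta).
\]

\subsection{Protocols and Shared Randomness}
User $i\in[n]$ holds $x_i$. A \emph{$(b,s)$-protocol} first draws a public variable $U$ and keys $S_1,\dots,S_n\in\{0,1\}^s$. Their joint law is arbitrary but independent of the data. Using private coins, user $i$ sends $K_i\in\{0,1\}^b$ with law $q_i(\cdot\mid x_i,U,S_i)$. An \emph{aggregator} applies an arbitrary randomized map to $U$, the keys and the messages, and outputs $Y$. The server sees $(U,Y)$ and computes an estimate $\hat\mu(U,Y)$.

In a \emph{shuffle protocol}, the aggregator decodes each $(i,U,S_i,K_i)$ into one report and outputs the multiset of reports. The schemes of \citet{Shah}, followed by any aggregator, have $s=0$, and $N$ is their number of candidates.

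\subsection{Local and Central Privacy}
Two laws $P,P'$ are \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps P'(E)+\delta$ and $P'(E)\le e^\eps P(E)+\delta$ for all events $E$. A protocol is \emph{$\eps_0$-LDP} if the laws $q_i(\cdot\mid x,U,S_i)$ are $(\eps_0,0)$-close for any two values of $x$. The choice $\eps_0=\infty$ imposes no constraint. A protocol is \emph{$(\eps,\delta)$-DP} if the laws of $(U,Y)$ are $(\eps,\delta)$-close for any two datasets that differ in one user.

\subsection{Amplification by Shuffling}
We use the following simplified form of \citet[Theorem~3.1]{FMT}.

\begin{proposition}\label{prop:fmt}
If $n_0\ge16e^{\eps_1}\ell$ users independently apply the same $\eps_1$-LDP randomizer, then the multiset of their outputs is $\big(16\sqrt{\varphi(\eps_1)\ell/n_0},\ \delta\big)$-DP.
\end{proposition}

\subsection{Estimation Error}
The data lie on the sphere $\mathbb S^{d-1}$ for mean estimation and in $\{e_1,\dots,e_d\}$ for frequency estimation. The errors $r_\ME$ and $r_\FE$ of a protocol are $\sup_P\E\|\hat\mu-\E_Px\|^2$, where the data are i.i.d.\ from a law $P$ on the respective domain.

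\citet{Shah} instead use the worst-case error $r^{\rm emp}$ for the empirical mean. Since $r\le2r^{\rm emp}+2/n$, our lower bounds transfer to it up to an additive $1/n$. Our upper bounds are proved for $r^{\rm emp}$, and so hold for both.

\section{Main Results}
With $\Psi$ as in \eqref{eq:psi}, define
\[
R_\ME(\eps)=\frac{d}{n\ln(1+\Psi(\eps))}+\frac{d}{n^2\eps^2}+\frac1n,
\qquad
R_\FE(\eps)=\frac{d}{n\Psi(\eps)}+\frac{d}{n^2\eps^2}+\frac1n .
\]
When $N\le d$, the first term is the largest in both expressions.

\subsection{Limits of Amplification}
The following theorem is our main result. Its two parts are proved in Appendices~\ref{app:mean} and~\ref{app:freq}.

\begin{theorem}[Lower bound for every aggregator]\label{thm:lower}
Let $\delta\le1/(400n^2)$. Every $(b,s)$-protocol that is $\eps_0$-LDP and $(\eps,\delta)$-DP satisfies, for the respective problem,
\[
r_\ME\gtrsim\min\{1,\ R_\ME(\eps)\},\qquad r_\FE\gtrsim\min\{1/d,\ R_\FE(\eps)\}.
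\]
\end{theorem}

In an \emph{interactive} $(b,s)$-protocol, the aggregator makes finitely many public announcements from a finite alphabet, all of which are included in $Y$. Each user sends $b$ bits in total, at times determined by $U$ and the announcements. Each bit may also depend on the earlier announcements.

\begin{theorem}[Interaction]\label{thm:inter}
Let $\delta\le1/(8n)$. For either problem, every interactive $(b,s)$-protocol that is $(\eps,\delta)$-DP has error
\[
r\gtrsim\min\Big\{\frac1d,\ \frac{d}{n^2\eps^2}\max\Big\{1,\frac dN\Big\}\Big\}.
\]
\end{theorem}

\subsection{Grouped Shuffling}
The matching protocols split the users into public groups. Members of a group share a codebook and hide among each other. We describe the method for a general class of encodings.

\begin{definition}[Sketch]
Let $Q\ge2$ and $D$ be powers of two. A \emph{$(Q,D,W)$-sketch} consists of laws $\pi_j(\cdot\mid x)$ on $[Q]$ for $j\in[D]$, Euclidean vectors $w(j,v)$, and a linear map $\Phi$ of norm at most one. We require that $\|w(j,v)\|^2\le W$, that $\sum_vw(j,v)=0$, that vectors with different $j$ are orthogonal, and that
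\[
\Phi\Big(\frac1D\sum_{j,v}\pi_j(v\mid x)\,w(j,v)\Big)=x\quad\text{for every }x.
\]
\end{definition}

Given a sketch with $Q\le2^b$ and a number $\rho\in(0,1/2]$, split $[D]$ into $G=\max\{1,QD/N\}$ equal parts. \emph{Grouped shuffling} runs as follows.
\begin{enumerate}
\item Divide the users into consecutive batches of $G$, the last possibly incomplete. In each batch, assign users to distinct parts by an independent, uniform, public cyclic shift.
\item User $i$ picks $j_i$ uniformly from its part. It uses the bits of an independent uniform key first, and private coins for any remaining bits.
\item With probability $\rho$ it draws $v_i$ from $\pi_{j_i}(\cdot\mid x_i)$, and otherwise uniformly. It sends $v_i$ and the bits of $j_i$ that did not come from the key.
\item The aggregator shuffles the pairs $(j_i,v_i)$. The server outputs $\Phi\big(\sum_iw(j_i,v_i)\big)/(\rho n)$.
\end{enumerate}
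Each part has at most $N/Q$ elements, so the message fits in $b$ bits. The next two results are proved in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:group}
Suppose that $Q=2$ or $\rho=1/2$, and let $\nu=\rho^2Q$. Grouped shuffling is unbiased and has $r^{\rm emp}\le W/(\rho^2n)$. It is $\eps_0$-LDP if $8\nu\le\varphi(\eps_0)$. It is $(\eps,\delta)$-DP if $\nu G\le2^{-12}n\eps^2/\ell$.
\end{proposition}

\begin{theorem}[Matching protocols]\label{thm:upper}
Let $0<\delta\le1/2$ and $\bar\eps=\eps/\sqrt\ell$. There are $\eps_0$-LDP and $(\eps,\delta)$-DP $(b,s)$-protocols with the following guarantees.
\begin{enumerate}
\item[(a)] A shuffle protocol has $r_\FE\lesssim R_\FE(\bar\eps)$.
\item[(b)] If $N\le d$, a shuffle protocol has $r_\ME\lesssim R_\ME(\bar\eps)$.
\item[(c)] For every $N$, if $R_\ME(\bar\eps)\le1/\ell$, some protocol has $r_\ME\lesssim R_\ME(\bar\eps)$.
\end{enumerate}
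\end{theorem}

\subsection{The Cost of Each Saved Bit}
\begin{corollary}\label{cor:law}
There is an absolute constant $c>0$ such that the following hold under the assumptions of Theorem~\ref{thm:lower}, for all $C,\alpha>0$.
\begin{enumerate}
\item[(a)] If $r_\FE\le Cd/(n\varphi(\eps_0))\le c/d$, then $\eps^2\gtrsim\varphi(\eps_0)d/(CnN)$.
\item[(b)] If $r_\ME\le\alpha^2\le c$, then $\eps\gtrsim d/(\alpha n\sqrt N)$.
\item[(c)] If $r_\ME\le Cd/(n^2\eps^2)\le c$, then $b+s\ge\log_2(d/C)-O(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $c$ below the implied constants of Theorem~\ref{thm:lower}, and use $R_\ME\ge R_\FE\ge d^2/(Nn^2\eps^2)$.
\end{proof}

Part (a) concerns the accuracy of \SuS{}. If $\varphi(\eps_0)\le2^b$ and $N\le d$, Theorem~\ref{thm:upper}(a) attains that accuracy, up to a constant, once $\eps^2\ge\varphi(\eps_0)d\ell/(nN)$.

To illustrate part (b), let $\eps_0$ be constant. Then \PU{} reaches error $\alpha^2$ with $n\asymp d/\alpha^2$ users, and shuffling gives $\eps\lesssim\alpha\sqrt{\ell/d}$. After compression to $O(1)$ bits with public codebooks, every aggregator that keeps this accuracy has $\eps\gtrsim\alpha$, however large $d$ and $n$ are.

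\section{Mean Estimation}
\subsection{Weighted Fingerprinting}
Fix $\tau\in(0,1]$. Draw $T$ uniformly from $(0,\tau^2)$ and put $\sigma^2=2\tau^2-T$. With independent standard Gaussian vectors $z_i,z_i'$, let
\begin{equation}\label{eq:prior}
\theta\sim\mathcal N(0,\sigma^2I),\qquad y_i=\theta+\sqrt T\,z_i',\qquad x_i=\frac{y_i+z_i}{\|y_i+z_i\|}.
\end{equation}
Given $(T,\theta)$, the data are i.i.d. Write $\omega=(T,\theta,U)$.

A fingerprinting argument shows that an accurate estimate must correlate with the scores $z_i$, while privacy limits each correlation. Our first step replaces $z_i$ by a vector of much smaller variance, using the fact that the user has only $N$ ways to influence the output.

\begin{lemma}[Surrogate scores]\label{lem:sur}
Let $(H,h)$ be either $(\min\{N,d\},0)$ or $(H_k,H_k/k)$, where $k\ge1$ is an integer and $H_k=2\ln\binom{N+k-1}{k}$. There are vectors $\xi_i=\xi_i(U,y_i,z_i)$ with
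\[
\E[\xi_i\mid U,y_i]=0,\qquad\E[\|\xi_i\|^2\mid U,y_i]\le\min\{H,d\},
\]
such that every bounded $g=g(\omega,Y)\in\R^d$ satisfies
\begin{equation}\label{eq:sur}
\sum_i\E\ip{g}{z_i-\xi_i}\le\sqrt{nh\,\E\|g\|^2}.
\end{equation}
If the protocol is $\eps_0$-LDP, then also
\begin{equation}\label{eq:info}
\sum_i\E\ip{g}{z_i}\lesssim\sqrt{n\min\{d,\ b,\ \ln(1+\varphi(\eps_0))\}\,\E\|g\|^2}.
\end{equation}
\end{lemma}

If the covariances of the $\xi_i$ were spread evenly over all directions, this would gain a factor $d/H$ over the usual bound. They may instead concentrate on a few directions, which we must remove. These directions depend on $\theta$, so removing them creates a derivative term when we integrate by parts. The next lemma bounds that term without any smoothness assumption on the encoders. It is the reason for the random time $T$ in \eqref{eq:prior}.

\begin{lemma}[Removing heavy directions]\label{lem:heat}
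Let $\Lambda$ be a measurable map from $\R^d$ to positive semidefinite $d\times d$ matrices with $\tr\Lambda\le L$. For a standard Gaussian $z$, put
\[
\Lambda_t(\theta)=\E\Lambda(\theta+\sqrt t\,z),\qquad A_t=(I+\Lambda_t)^{-1}.
\]
Let $F_t:\R^d\to\R^d$ be smooth maps, measurable in $t$, whose values and first derivatives are uniformly bounded. Then, for $(T,\theta)$ as in \eqref{eq:prior},
\[
\E\tr\big[(I-A_T(\theta))\nabla F_T(\theta)\big]\le\frac1\tau\sqrt{3L\,\E\|F_T(\theta)\|^2}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:mean}.

\subsection{A Sketch for Unit Vectors}\label{sec:kashin}
Let $d'<2d$ be the least power of two with $d'\ge d$, and let $m=2d'$. Kashin's representation \citep{LV} provides an absolute constant $C_K$ and a $d\times m$ matrix $\Phi$ of norm at most one such that every unit vector can be written as
\[
x=\frac{C_K}{\sqrt m}\,\Phi a(x),\qquad a(x)\in[-1,1]^m .
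\]
For a power of two $p\le m$, split the coordinates into $D=m/p$ blocks. Let $\pi_j$ round the entries of block $j$ independently and without bias to $v\in\{\pm1\}^p$. Let $w(j,v)$ equal $C_KDv/\sqrt m$ on that block and zero elsewhere. This is a sketch with
\begin{equation}\label{eq:skm}
Q=2^p,\qquad W\lesssim d/p,\qquad G\le4Q\max\{1,d/N\}.
\end{equation}

\section{Frequency Estimation}
\subsection{A Rank Bound}
For frequency estimation, the law of a user's data is linear in the parameter. Each user's contribution to the score of $(U,Y)$ therefore lies in a subspace of dimension at most $N$ that does not depend on the parameter. A projection then removes the heavy directions. It may depend on $Y$, which is why the argument extends to interactive protocols. Appendix~\ref{app:freq} gives the details.

\subsection{A Sketch for Symbols}
Take a power of two $Q\in[2,2d']$ and let $D=2d'/Q$. Write a symbol as $e_u\otimes e_a$ with $u\in[Q/2]$ and $a\in[D]$. Let $h_1,\dots,h_D\in\{\pm1\}^D$ be the columns of a Hadamard matrix. Let $\pi_j$ output $(u,h_j(a))$, put $w(j,(u,\pm1))=\pm e_u\otimes h_j$, and let $\Phi$ delete the padding coordinates. Since $D^{-1}\sum_jh_j(a)h_j=e_a$, this is a sketch with
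\begin{equation}\label{eq:skf}
W=D\le4d/Q,\qquad G\le4\max\{1,d/N\}.
\end{equation}

\section{Conclusion and Future Work}
Public randomness removes the $\log d$ term from the communication cost of local privacy, but not from the cost of amplifying it. Those bits must either be sent or be kept secret from the server. Three questions remain.

\medskip\noindent\textbf{Dependence on $\delta$ and constants.} Our bounds differ by a factor $\ell$ in $\eps^2$, which in $\Psi$ amounts to $\log_2\ell$ bits. We also do not determine leading constants.

\medskip\noindent\textbf{Large errors.} The frequency lower bound stops at error $1/d$, the scale at which estimation in total variation becomes trivial. Theorem~\ref{thm:upper}(c) assumes error at most $1/\ell$.

\medskip\noindent\textbf{Interaction.} For mean estimation, Theorem~\ref{thm:inter} covers only errors below $1/d$. Extending it by our method would require a version of Lemma~\ref{lem:heat} in which $\Lambda$ depends on the transcript.

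\begin{thebibliography}{99}\small
\bibitem[Acharya and Sun(2019)]{AS} J.~Acharya and Z.~Sun. Communication complexity in locally private distribution estimation and heavy hitters. \emph{ICML}, 2019.
\bibitem[Asi et~al.(2024)]{Asi} H.~Asi, V.~Feldman, J.~Nelson, H.~Nguyen, K.~Talwar, and S.~Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. \emph{ICML}, 2024.
\bibitem[Bakry et~al.(2014)]{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Balle et~al.(2019)]{BBGN} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.
\bibitem[Barnes et~al.(2020)]{BHO} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem[Bellec(2019)]{Bellec} P.~C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. \emph{Bernoulli}, 2019.
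\bibitem[Bhowmick et~al.(2018)]{BDFKR} A.~Bhowmick, J.~Duchi, J.~Freudiger, G.~Kapoor, and R.~Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.
\bibitem[Bun et~al.(2014)]{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[Cai et~al.(2023)]{CWZ} T.~T. Cai, Y.~Wang, and L.~Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
\bibitem[Chen et~al.(2020)]{CKO} W.-N. Chen, P.~Kairouz, and A.~\"Ozg\"ur. Breaking the communication-privacy-accuracy trilemma. \emph{NeurIPS}, 2020.
\bibitem[Chen et~al.(2023)]{CSOK} W.-N. Chen, D.~Song, A.~\"Ozg\"ur, and P.~Kairouz. Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation. \emph{NeurIPS}, 2023.
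\bibitem[Duchi and Rogers(2019)]{DR} J.~Duchi and R.~Rogers. Lower bounds for locally private estimation via communication complexity. \emph{COLT}, 2019.
\bibitem[Dwork et~al.(2015)]{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem[Erlingsson et~al.(2019)]{EFMRTT} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. \emph{SODA}, 2019.
\bibitem[Feldman et~al.(2021)]{FMT} V.~Feldman, A.~McMillan, and K.~Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. \emph{FOCS}, 2021.
\bibitem[Feldman and Talwar(2021)]{FT} V.~Feldman and K.~Talwar. Lossless compression of efficient private local randomizers. \emph{ICML}, 2021.
\bibitem[Gill and Levit(1995)]{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
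\bibitem[Isik et~al.(2023)]{Isik} B.~Isik, W.-N. Chen, A.~\"Ozg\"ur, T.~Weissman, and A.~No. Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation. \emph{NeurIPS}, 2023.
\bibitem[Liu et~al.(2024)]{Liu} Y.~Liu, W.-N. Chen, A.~\"Ozg\"ur, and C.~T. Li. Universal exact compression of differentially private mechanisms. \emph{NeurIPS}, 2024.
\bibitem[Lyubarskii and Vershynin(2010)]{LV} Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem[O'Donnell(2014)]{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Shah et~al.(2022)]{Shah} A.~Shah, W.-N. Chen, J.~Ball\'e, P.~Kairouz, and L.~Theis. Optimal compression of locally differentially private mechanisms. \emph{AISTATS}, 2022. arXiv:2111.00092.
\bibitem[Ye and Barg(2018)]{YB} M.~Ye and A.~Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. \emph{IEEE Trans. Inf. Theory}, 2018.
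\end{thebibliography}

\appendix
\section*{Appendix}
\textbf{Organization.} Appendix~\ref{app:facts} records three standard facts. Appendices~\ref{app:mean} and~\ref{app:freq} prove the lower bounds for mean and frequency estimation. Appendix~\ref{app:upper} analyzes the protocols.

\section{Supporting Lemmas}\label{app:facts}
\begin{lemma}\label{lem:dp}
If $P,P'$ are $(\eps,\delta)$-close, then $|P-P'|\le2\eps P'+\nu_1+\nu_2$ for measures $\nu_1\le P$ and $\nu_2\le P'$, each of mass at most $\delta$. In particular, if $\E_{P'}f=0$, then
\[
\E_Pf\le2\eps\|f\|_{L^2(P')}+\sqrt\delta\,\big(\|f\|_{L^2(P)}+\|f\|_{L^2(P')}\big).
\]
\end{lemma}
\begin{proof}
Take $\nu_1=(P-e^\eps P')_+$ and $\nu_2=(P'-e^\eps P)_+$. Then $P-P'\le(e^\eps-1)P'+\nu_1$ and $P'-P\le(1-e^{-\eps})P'+\nu_2$. Now use $e^\eps-1\le2\eps$ and Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:mi}
If $z$ is a standard Gaussian vector and $V$ is any random variable, then $\E\|\E[z\mid V]\|^2\le2I(z;V)$, with information measured in nats.
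\end{lemma}
\begin{proof}
If a law has mean $a$, the variational formula for relative entropy, applied to $z\mapsto\ip az$, shows that its divergence from the standard Gaussian is at least $\|a\|^2/2$. Average this over the conditional laws of $z$.
\end{proof}

\begin{lemma}\label{lem:div}
Let $\theta\sim\mathcal N(0,\sigma^2I)$. Let $v:\R^d\to\R^d$ and $f:\R^d\to\R$ be smooth and bounded, with $\nabla f$, $\nabla v$ and $\nabla^2v$ bounded. Put $\mathcal Dv=\ip v\theta/\sigma^2-\operatorname{div}v$. Then
\[
\E\ip v{\nabla f}=\E[f\,\mathcal Dv],\qquad \E(\mathcal Dv)^2\le\E\|v\|^2/\sigma^2+\E\|\nabla v\|_F^2 .
\]
\end{lemma}
\begin{proof}
The identity is Gaussian integration by parts, which also holds under polynomial growth. Since $\partial_l\mathcal Dv=v_l/\sigma^2+\mathcal D(\partial_lv)$, two applications give
\[
\E(\mathcal Dv)^2=\E\|v\|^2/\sigma^2+\sum_{j,l}\E[\partial_jv_l\,\partial_lv_j].
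\]
Apply Cauchy--Schwarz to the last sum.
\end{proof}

\section{Lower Bound for Mean Estimation}\label{app:mean}
\subsection{Proof of Lemma~\ref{lem:sur}}
Let $M_i=(S_i,K_i)$. It takes at most $N$ values, with some law $p_i(\cdot\mid x_i,U)$. Given $(\omega,M_i)$, the output $Y$ is independent of $(y_i,z_i)$. Put
\[
w_i(M_i)=\E[g\mid\omega,M_i]-\E[g\mid\omega,S_i],
\]
suppressing the dependence on $\omega$. The vector $z_i$ is centered and independent of $(\omega,S_i)$, so
\begin{equation}\label{eq:w}
\E\ip g{z_i}=\E\ip{w_i(M_i)}{z_i}.
\end{equation}
Given $\omega$ and all the keys, the vectors $w_i(M_i)$ are independent and centered. They are therefore orthogonal in $L^2$. Also $\E\ip g{w_i}=\E\|w_i\|^2$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_i\E\|w_i\|^2\le\E\|g\|^2 .
\end{equation}

\emph{The case $h=0$.} Let $\Pi_i=\Pi_i(U,y_i)$ be the orthogonal projection onto the span of the $N$ vectors $\E[z_i\,p_i(a\mid x_i,U)\mid U,y_i]$, indexed by the values $a$ of $M_i$. Set $\xi_i=\Pi_iz_i$. The moment conditions hold because $\Pi_i$ has rank at most $\min\{N,d\}$. By construction, $\E[z_i-\xi_i\mid\omega,y_i,M_i]=0$. Hence $\E\ip g{z_i-\xi_i}=0$.

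\emph{The case $h=H_k/k$.} For the analysis only, draw $k$ fresh independent samples from $p_i(\cdot\mid x_i,U)$, and let $\mathcal M_i$ be their multiset. Define
\[
\zeta_i=\E[z_i\mid U,y_i,\mathcal M_i],\qquad \xi_i=\E[\zeta_i\mid U,y_i,z_i].
\]
The multiset takes at most $\binom{N+k-1}k$ values. Lemma~\ref{lem:mi} and Jensen's inequality give $\E[\|\zeta_i\|^2\mid U,y_i]\le\min\{H_k,d\}$. The moment conditions on $\xi_i$ follow.

Let $\bar w_i$ be the average of $w_i$ over the $k$ samples, which is a function of $(\omega,\mathcal M_i)$. Let
\[
\hat w_i=\E[\bar w_i\mid\omega,y_i,z_i]=\E[g\mid\omega,y_i,z_i]-\E[g\mid\omega].
\]
Then $\E\|\bar w_i-\hat w_i\|^2\le\E\|w_i\|^2/k$. Given $(U,y_i)$, the pair $(z_i,\mathcal M_i)$ is independent of $(T,\theta)$. Thus \eqref{eq:w} yields
\[
\E\ip g{z_i}=\E\ip{\bar w_i}{z_i}=\E\ip{\bar w_i}{\zeta_i}=\E\ip{\hat w_i}{\xi_i}+\E\ip{\bar w_i-\hat w_i}{\zeta_i}.
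\]
The first term on the right equals $\E\ip g{\xi_i}$, because $\E[\xi_i\mid\omega]=0$. The second is at most $\sqrt{h\,\E\|w_i\|^2}$. Summing over $i$ and using \eqref{eq:bessel} proves \eqref{eq:sur}.

\emph{Proof of \eqref{eq:info}.} On the right of \eqref{eq:w}, replace $z_i$ by $\E[z_i\mid U,y_i,M_i]$. The mean square of this vector is at most $d$. By Lemma~\ref{lem:mi}, it is also at most
\[
2I(z_i;K_i\mid U,y_i,S_i)\le2\min\{b\ln2,\ \eps_0,\ \eps_0(e^{\eps_0}-1)\}\lesssim\min\{b,\ \ln(1+\varphi(\eps_0))\}.
\]
Here we used the usual bounds on the relative entropy of two $(\eps_0,0)$-close laws. Cauchy--Schwarz and \eqref{eq:bessel} finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:heat}}
Since $\Lambda$ is bounded, $\Lambda_t$ is smooth for $t>0$ and satisfies $\partial_t\Lambda_t=\frac12\Delta\Lambda_t$. Its derivatives are uniformly bounded when $t$ is bounded away from zero. Put
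\[
u_t=\ln\det(I+\Lambda_t),\qquad \mathcal E_t=\sum_j\|A_t^{1/2}(\partial_j\Lambda_t)A_t^{1/2}\|_F^2 .
\]
Differentiation gives $\partial_tu_t=\tr(A_t\partial_t\Lambda_t)$ and $\Delta u_t=\tr(A_t\Delta\Lambda_t)-\mathcal E_t$. Given $T=t$, each coordinate of $\theta$ has variance $2\tau^2-t$. Therefore
\[
\frac{d}{dt}\E[u_t(\theta)\mid T=t]=\E\big[\partial_tu_t-\tfrac12\Delta u_t\mid T=t\big]=\tfrac12\E[\mathcal E_t(\theta)\mid T=t].
\]
Since $0\le u_t\le\tr\Lambda_t\le L$, integrating over $t\in(0,\tau^2)$ gives
\begin{equation}\label{eq:energy}
\E\,\mathcal E_T(\theta)\le2L/\tau^2 .
\end{equation}

Let $B_t=I-A_t$. Then $0\preceq B_t\preceq I$ and $B_t\preceq\Lambda_t$, so $\|B_t\|_F^2\le L$. Also $\partial_jB_t=A_t(\partial_j\Lambda_t)A_t$ and $A_t\preceq I$, so $\sum_j\|\partial_jB_t\|_F^2\le\mathcal E_t$.

Let $\mathcal DB_t$ be the vector obtained by applying $\mathcal D$ to each row of $B_t$. Lemma~\ref{lem:div}, the bound $\sigma^2\ge\tau^2$, and \eqref{eq:energy} give
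\[
\E\tr(B_T\nabla F_T)=\E\ip{F_T}{\mathcal DB_T},\qquad \E\|\mathcal DB_T\|^2\le3L/\tau^2 .
\]
The lemma follows from Cauchy--Schwarz. \qed

\subsection{Proof of Theorem~\ref{thm:lower} for Mean Estimation}
By projecting, we may assume $\|\hat\mu\|\le1$. We may also assume $r_\ME\le1/100$. Take any $\tau\in(0,1]$ with $r_\ME\le\tau^2/100$. It suffices to prove $\tau^2\gtrsim R_\ME(\eps)$. Draw the data from \eqref{eq:prior}, and let $\mu=\E[x_1\mid T,\theta]$.

\emph{Step 1: accuracy forces correlation.} Given $T$, the vector $X=y_1+z_1$ has law $\mathcal N(0,vI)$ with $v=1+2\tau^2\le3$, and $\E[\theta\mid X,T]=\sigma^2X/v$. Hence
\[
\E\ip\mu{\theta/\sigma^2}=\E\|X\|/v\ge\sqrt{2d/(\pi v)}\ge0.4\sqrt d .
\]
By symmetry, $\E[\mu\mid T]=0$. The matrix $\nabla_\theta\mu=\E[x_1z_1^\top\mid T,\theta]$ has Frobenius norm at most one, by Bessel's inequality. The Gaussian Poincar\'e inequality thus gives $\E\|\mu\|^2\le2\tau^2$. Since $\E\|\hat\mu-\mu\|^2\le\tau^2/100$ and $\E\|\theta/\sigma^2\|^2\le d/\tau^2$, we obtain
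\[
\E\|\hat\mu\|^2\le4\tau^2,\qquad \E\ip{\hat\mu}{\theta/\sigma^2}\ge0.3\sqrt d .
\]
Let $F=\E[\hat\mu\mid\omega]$. As a function of $\theta$, it is smooth, with $\nabla F=\sum_i\E[\hat\mu z_i^\top\mid\omega]$. Integration by parts in $\theta$ gives
\begin{equation}\label{eq:corr}
0.3\sqrt d\le\E\tr\nabla F=\sum_i\E\ip{\hat\mu}{z_i}.
\end{equation}
Together with \eqref{eq:info}, this already shows
\begin{equation}\label{eq:old}
\tau^2\gtrsim\frac{d}{n\min\{d,\ b,\ \ln(1+\varphi(\eps_0))\}} .
\end{equation}

\emph{Step 2: remove the heavy directions.} Take $(H,h)$ and $\xi_i$ from Lemma~\ref{lem:sur}. For each value of $U$, define
\[
\lambda=\frac{1200\,nH}{d},\qquad \Lambda(y)=\frac1\lambda\sum_i\E[\xi_i\xi_i^\top\mid U,y_i=y].
\]
Then $\tr\Lambda\le d/1200$ and $\sum_i\E[\xi_i\xi_i^\top\mid\omega]=\lambda\Lambda_T(\theta)$. Let $A=A_T(\theta)$ and $g=A\hat\mu$, so that $\|g\|\le\|\hat\mu\|\le1$.

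The variable $U$ is independent of $(T,\theta)$. Applying Lemma~\ref{lem:heat} for each $U$ and averaging gives
\[
\E\tr[(I-A)\nabla F]\le\frac1\tau\sqrt{\frac{3d}{1200}\cdot4\tau^2}=0.1\sqrt d .
\]
By \eqref{eq:corr} and \eqref{eq:sur},
\begin{equation}\label{eq:step2}
0.2\sqrt d\le\E\tr(A\nabla F)=\sum_i\E\ip g{z_i}\le\sum_i\E\ip g{\xi_i}+2\tau\sqrt{nh}.
\end{equation}

\emph{Step 3: use privacy.} Fix $i$. Let $Y'$ be the output when $x_i$ is replaced by a copy that is independent given $(T,\theta)$, and put $g'=A\hat\mu(U,Y')$. Conditioning on $(T,\theta)$ and on all the Gaussian vectors shows that the laws of $(\omega,y_i,z_i,Y)$ and $(\omega,y_i,z_i,Y')$ are $(\eps,\delta)$-close.

Given $\omega$, the vector $g'$ is independent of $\xi_i$ and has the same law as $g$. Thus $\E\ip{g'}{\xi_i}=0$ and
\[
V_i:=\E\ip{g'}{\xi_i}^2=\E\big[g^\top\E[\xi_i\xi_i^\top\mid\omega]\,g\big].
\]
Both $\ip g{\xi_i}$ and $\ip{g'}{\xi_i}$ have second moment at most $d$. Lemma~\ref{lem:dp} gives $\E\ip g{\xi_i}\le2\eps\sqrt{V_i}+2\sqrt{\delta d}$. Since $A\Lambda_TA\preceq I/4$,
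\[
\sum_iV_i=\lambda\,\E[\hat\mu^\top A\Lambda_TA\hat\mu]\le\lambda\tau^2 .
\]
Using $\delta\le1/(400n^2)$, we get $\sum_i\E\ip g{\xi_i}\le2\eps\tau\sqrt{n\lambda}+0.1\sqrt d$. Substituting in \eqref{eq:step2} and writing $\beta=n\eps^2/d$ yields
\begin{equation}\label{eq:master}
\tau^2\gtrsim\frac{d}{n(h+\beta H)} .
\end{equation}

\emph{Step 4: choose the surrogate.} The choice $(H,h)=(\min\{N,d\},0)$ gives $\tau^2\gtrsim d/(n^2\eps^2)$. In view of \eqref{eq:old}, it remains to show that $\tau^2\gtrsim d/(n\ln(1+N\beta))$.
\begin{itemize}
\item If $\beta<1/N$, the same choice has $h+\beta H\le N\beta\lesssim\ln(1+N\beta)$.
\item If $1/N\le\beta\le1$, take $k=\lceil1/\beta\rceil\le\min\{N,2/\beta\}$. Then $H_k\le2k\ln(2eN/k)$. Hence $h+\beta H\le3H_k/k\le6\ln(2eN\beta)\lesssim\ln(1+N\beta)$.
\item If $\beta>1$, then $\ln(1+N\beta)\ge b\ln2$, and \eqref{eq:old} suffices. \qed
\end{itemize}

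\section{Lower Bound for Frequency Estimation}\label{app:freq}
Let $d_0=\lfloor d/2\rfloor$. For $\theta\in[-\frac12,\frac12]^{d_0}$, give the symbols $2j-1$ and $2j$ the probabilities $(1+\theta_j)/(2d_0)$ and $(1-\theta_j)/(2d_0)$. Draw $\theta$ from the density $\psi(\theta)=\prod_j2\cos^2(\pi\theta_j)$, which has $\E\|\nabla\ln\psi\|^2=4\pi^2d_0$. Let $\hat\theta_j$ be $d_0(\hat\mu_{2j-1}-\hat\mu_{2j})$, clipped to $[-\frac12,\frac12]$. Then
\[
\Delta^2:=\E\|\hat\theta-\theta\|^2\le2d_0^2\,r_\FE .
\]
Let $O$ be an observation that determines $\hat\theta$, with density $f_\theta$. For any orthogonal projection $A=A(O)$, integration by parts in $\theta$ at each fixed $O$ gives
\begin{equation}\label{eq:vt}
\begin{split}
\E\tr A&=\E\ip{A(\hat\theta-\theta)}{\nabla\ln\psi+\nabla\ln f_\theta(O)}\\
&\le2\pi\Delta\sqrt{d_0}+\E\ip{A(\hat\theta-\theta)}{\nabla\ln f_\theta(O)}.
\end{split}
\end{equation}

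\subsection{Proof of Theorem~\ref{thm:inter}}
Each $e_j$ is a unit vector, so it suffices to treat frequency estimation. Take $O=(U,Y)$. Given the data, its density has the form
\[
\sum_{a_1,\dots,a_n}c(O,a_1,\dots,a_n)\prod_ip_i(a_i,O,x_i).
\]
Here $a_i$ ranges over the $N$ pairs of a key and a $b$-bit string. The factor $p_i$ is the probability that user $i$, holding that key, produces that string in response to the announcements in $O$. The factor $c$ does not depend on the data.

Let $L_i(x)=f_\theta(O\mid x_i=x)/f_\theta(O)$. For every $\theta$, this function of $x$ lies in the span of the $N$ functions $p_i(a_i,O,\cdot)$. Moreover,
\[
\nabla\ln f_\theta(O)=\sum_i\sigma_i,\qquad \sigma_{ij}=\frac{L_i(2j-1)-L_i(2j)}{2d_0}.
\]
So $\sigma_i$ lies in a subspace of dimension at most $N_0=\min\{N,d_0\}$ that depends on $O$ but not on $\theta$. Let $\Pi_i$ be the orthogonal projection onto it.

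The laws $f_\theta(\cdot\mid x_i=x)$ and $f_\theta$ are $(\eps,\delta)$-close. By Lemma~\ref{lem:dp}, $|L_i(x)-1|$ is at most $2\eps$ plus a nonnegative variable of mean at most $2\delta$. Bounding the Euclidean norm of the excess by its $\ell_1$ norm gives
\[
\|\sigma_i\|\le2\eps/\sqrt{d_0}+\eta_i,\qquad \eta_i\ge0,\qquad\E\eta_i\le2\delta .
\]

Let $A$ project onto the eigenspaces of $\sum_i\Pi_i$ with eigenvalue at most $2nN_0/d_0$. That matrix has trace at most $nN_0$, so $\tr A\ge d_0/2$. For $g=A(\hat\theta-\theta)$, we have $\|g\|\le\sqrt{d_0}$ and $\sum_i\|\Pi_ig\|\le n\sqrt{2N_0/d_0}\,\|g\|$. Since $\ip g{\sigma_i}\le\|\Pi_ig\|\|\sigma_i\|$, inequality \eqref{eq:vt} gives
\[
\frac{d_0}2\le\Delta\Big(2\pi\sqrt{d_0}+\frac{2\eps n\sqrt{2N_0}}{d_0}\Big)+2n\delta\sqrt{d_0}.
\]
The last term is at most $d_0/4$. Hence $r_\FE\gtrsim\min\{1/d,\ d^2/(N_0n^2\eps^2)\}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} for Frequency Estimation}
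Theorem~\ref{thm:inter} supplies the terms involving $\eps$. For the others, use \eqref{eq:vt} with $A=I$, and include all keys and messages in $O$. Given $\theta$, $U$ and the keys, the score is a sum of $n$ independent centered terms, one for each user.

Write $q(K\mid x)$ for one user's channel on the $2d_0$ symbols. The probability of $K$ is at least $\sum_xq(K\mid x)/(4d_0)$. This user's term therefore has mean square at most
\[
\frac1{d_0}\sum_K\frac{\sum_j\big(q(K\mid 2j-1)-q(K\mid 2j)\big)^2}{\sum_xq(K\mid x)}
\le\frac{(1-e^{-\eps_0})^2}{d_0}\sum_K\max_xq(K\mid x)\le\frac{\Psi_0}{d_0},
\]
where $\Psi_0=\min\{2^b,d,\varphi(\eps_0)\}$. Thus $d_0\le\Delta\big(2\pi\sqrt{d_0}+\sqrt{n\Psi_0/d_0}\big)$, which gives $r_\FE\gtrsim\min\{1/d,\ d/(n\Psi_0)\}$. \qed

\section{Analysis of the Protocols}\label{app:upper}
\subsection{Proof of Proposition~\ref{prop:group}}
Each $j_i$ is marginally uniform on $[D]$, so the estimator is unbiased. Different batches are independent, and within a batch the vectors $w(j_i,v_i)$ are orthogonal. Their sum therefore has total variance at most $nW$. This proves the error bound.

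Given $j_i$, the law of $v_i$ is $\eps_1$-LDP with $e^{\eps_1}=1+2\rho Q$. If $Q=2$ or $\rho=1/2$, then
\[
\varphi(\eps_1)=\frac{(2\rho Q)^2}{1+2\rho Q}\le8\nu .
\]
Since $\varphi$ is increasing, the local guarantee follows.

For the central guarantee, condition on $U$. The groups are independent and each has at least $n_0=\lfloor n/G\rfloor$ members. The keys are hidden from the server, so all members of a group apply the same $\eps_1$-LDP randomizer $x\mapsto(j,v)$. By hypothesis, $\varphi(\eps_1)\le n\eps^2/(512G\ell)$.

If $n_0\ge16e^{\eps_1}\ell$, then $n_0\ge n/(2G)$, and Proposition~\ref{prop:fmt} gives $(\eps,\delta)$-DP. Otherwise $n/G\le17e^{\eps_1}\ell$, so $(1-e^{-\eps_1})^2\le\eps^2/4$. This implies $\eps_1\le\eps$, and local privacy alone suffices. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(a) and (b)}
Put $\eta=n\bar\eps^2$, $\bar\Psi=\Psi(\bar\eps)$, and
\[
\nu_0=2^{-15}\min\{\bar\Psi,\eta\}=2^{-15}\min\big\{2^b,\ \varphi(\eps_0),\ \eta\min\{1,N/d\}\big\}.
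\]
If $\nu_0\le1/2$, take $Q=2$ and $\rho^2=\nu_0/2$ for both problems. Otherwise take $\rho=1/2$ and choose $Q$ as follows.
\begin{itemize}
\item For frequencies, let $Q$ be the largest power of two that is at most $\min\{4\nu_0,2d'\}$.
\item For means, let $Q=2^p$, where $p$ is the largest power of two with $p\le m$ and $4^p\le8\nu_0$.
\end{itemize}
In all cases $Q\le2^b$ and $\nu\le\nu_0$. For means, also $\nu Q\le2\nu_0$. By \eqref{eq:skm} and \eqref{eq:skf}, the conditions of Proposition~\ref{prop:group} hold. It gives
\begin{equation}\label{eq:ub}
r_\FE\lesssim\frac d{n\min\{\bar\Psi,\eta\}}+\frac1n,\qquad
r_\ME\lesssim\frac d{n\ln(1+\min\{\bar\Psi,\eta\})}+\frac1n .
\end{equation}
The first bound is (a). The second gives (b), because $\bar\Psi\le\eta$ when $N\le d$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(c)}
If $\bar\Psi\le256\max\{1,\eta\}^2$, then $\ln(1+\min\{\bar\Psi,\eta\})\gtrsim\min\{\ln(1+\bar\Psi),\eta\}$, and \eqref{eq:ub} proves the claim.

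Otherwise $\bar\Psi>256$ and $N/d\ge\bar\Psi/\eta\ge\sqrt{\bar\Psi}$. Let $p$ be the largest power of two that is at most $\min\{m,\frac18\log_2\bar\Psi\}$. Put $Q=2^p$ and $D=m/p$. Then
\[
Q\le\min\{2^b,\varphi(\eps_0)\},\qquad Q^2D\le N,\qquad d/(np)\lesssim R_\ME(\bar\eps).
\]

\emph{The protocol.} Index the $m$ coefficients $a(x)$ of Section~\ref{sec:kashin} by $[p]\times\mathbb Z_D$. Fix public vectors $c_1,\dots,c_Q\in\mathbb Z_D^p$, to be chosen below. A user draws $(l,o)$ uniformly from $[Q]\times\mathbb Z_D$, using key bits first, and selects the coordinates
\[
J=\{(k,\ c_l(k)+o):k\in[p]\}.
\]
With probability $1/2$, it rounds $a(x)$ on $J$ to independent unbiased signs. Otherwise it uses uniform signs. It sends the signs and the non-key bits of $(l,o)$. This fits in $b$ bits, and it is $\eps_0$-LDP because $\varphi(\ln(1+Q))\le Q$.

The resulting vector in $\{0,\pm1\}^m$ has squared norm $p$ and mean $a(x)/(2D)$. The aggregator sums these vectors. It adds independent Laplace noise of scale $2/\gamma$ to each coordinate, where
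\[
\gamma^2=\alpha/\ell,\qquad\alpha=\min\{1,\ \eps^2D/(400p)\}.
\]
The server applies $2DC_K\Phi/(n\sqrt m)$ to the result. The estimate is unbiased, and its error is
\[
\lesssim\frac{D^2}{n^2m}\Big(np+\frac m{\gamma^2}\Big)\lesssim\frac d{np}+\ell\Big(\frac d{np}\Big)^2+\frac{\ell d}{n^2\eps^2}\lesssim R_\ME(\bar\eps).
\]
The last step uses $R_\ME(\bar\eps)\le1/\ell$.

\emph{Choice of the $c_l$.} Let $J,J'$ be independent selections, and for the moment draw the $c_l$ uniformly and independently. If $l=l'$, the two sets coincide with probability $1/D$ and are otherwise disjoint. If $l\ne l'$, then $|J\cap J'|$ is binomial with parameters $p$ and $1/D$. Hence some fixed choice of the $c_l$ satisfies
\begin{equation}\label{eq:design}
\E(1+\alpha)^{|J\cap J'|}-1\le\frac{(1+\alpha)^p-1}{QD}+e^{\alpha p/D}-1\le\frac{3\alpha p}D\le\Big(\frac\eps{4e}\Big)^2 .
\end{equation}

\emph{Privacy.} Adding the other users' vectors is post-processing. Let $L$ be the density of one user's vector plus the noise, relative to the noise alone. All moments below are taken under the noise alone. The density $L$ is the average of two expressions of the form
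\[
\E_J\prod_{u\in J}(1+\Gamma_u)=1+\sum_{B\ne\emptyset}\Pr(B\subseteq J)\prod_{u\in B}\Gamma_u ,
\]
one for rounded signs and one for uniform signs. In each, the $\Gamma_u$ are independent and centered, with $|\Gamma_u|\le e^{\gamma/2}-1\le\gamma$.

By convexity in each variable, replacing every $\Gamma_u$ by $\gamma$ times a random sign can only increase the $L^\ell$ norm of the sum. Bonami's inequality \citep{OD} states that a multilinear polynomial $f$ in random signs has $\|f\|_q^2\le\sum_B(q-1)^{|B|}\hat f(B)^2$ for $q\ge2$. With $q=\ell$ and \eqref{eq:design}, it gives
\[
\|L-1\|_\ell^2\le\sum_{B\ne\emptyset}\alpha^{|B|}\Pr(B\subseteq J)^2=\E(1+\alpha)^{|J\cap J'|}-1\le\Big(\frac\eps{4e}\Big)^2 .
\]
Consequently $\E(|L-1|-\eps/4)_+\le(\eps/4)e^{-\ell}$. The same holds for the density $L'$ of any other input. Since $1+\eps/4\le e^\eps(1-\eps/4)$, we conclude that
\[
\E(L-e^\eps L')_+\le(1+e^\eps)\,\frac\eps4\,e^{-\ell}\le\delta .
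\]
The protocol is therefore $(\eps,\delta)$-DP. \qed

\end{document}
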